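# Shorter Proofs of Graph-Dependent Regret Bounds for Bandits with Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jamshidi, Shahverdikondori and Kiyavash bounded the regret of a partitioned UCB algorithm under network interference, and gave two lower bounds showing that it is nearly optimal on certain dense and sparse graphs. We give short, self-contained proofs of all three bounds. The upper bound follows from one inequality that holds on every sample path, one exponential moment and one integral. Both lower bounds follow from a single lemma, proved with $e^x\ge 1+x$ and a variance computation. This also removes the assumption that the number of arms is large compared with the maximum degree. Finally, we account for the initialization rounds, which the original analysis omits. Their cost cannot be absorbed uniformly over graphs and horizons, but the algorithm attains the uniform bound when they are deleted.

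## 1 Introduction

In a multi-armed bandit with interference, a learner repeatedly assigns one of $k$ arms to each of $N$ units, and each unit responds to the arms given to its whole neighborhood in a known graph. There are $k^N$ joint actions, but the regret should depend only on the number of local configurations.

Jamshidi, Shahverdikondori and Kiyavash (2025), henceforth JSK, made this precise. Their algorithm, PUCB-I, pools units that have identical neighborhoods. Suppose there are $M$ such classes, where class $j$ has $m_j$ units of degree $D_j$. Their main theorem states that the regret over $T$ rounds is $\mathcal O(\mathcal B_T)$, where

$$
\mathcal B_T:=\frac{\Gamma\sqrt{T\log(TN)}}{N},\qquad \Gamma:=\sum_{j\in[M]}\sqrt{m_jk^{D_j+1}}.
$$

Two lower bounds then identify graphs on which this rate is nearly optimal. The aim of this paper is to simplify the proofs of these results.

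**Contributions.**

- We reprove the upper bound (JSK, Theorem 3.3) for the same algorithm and confidence parameter, with the same explicit constants. Hoeffding's inequality, the union bound and the split into good and bad events are replaced by the expectation of one random variable. The regrouping of rounds, the estimate of $\sum 1/\sqrt n$ and Jensen's inequality are replaced by one integral. The optimism step is the usual one.
- We derive both lower bounds (JSK, Theorems 4.1 and 4.2) from one lemma, for every $k\ge2$. The saving is larger here. We need no double counting, edge removal, divergence decomposition or Bretagnolle–Huber inequality, and we do not invoke the classical bandit lower bound.
- We clarify the role of the initialization. It adds a term that does not depend on $T$ but can exceed any constant multiple of $\mathcal B_T$ at short horizons. Without the initialization, the regret is at most $17\mathcal B_T$ for every graph and every $T\ge2$.

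**Paper Outline.** Section 2 fixes the model. Sections 3 and 4 state the upper and lower bounds, and Appendix A proves them. We do not revisit the result of JSK on unknown graphs.

### 1.1 Related Work

Regret under neighborhood interference was studied by Agarwal et al. (2024), whose bound JSK improved. Jin et al. (2024) analyze Thompson sampling in a related hypergraph model. More recently, Wang et al. (2026) treat linear spillovers and Gleich et al. (2026) treat unknown networks. The closest work is JSK, and we know of no other proof of their bounds. Their upper bound follows the standard analysis of UCB, as presented for example by Foster and Rakhlin (2023).

The individual devices we use are known. Drawing all rewards in advance is the reward-stack model (Lattimore and Szepesvári, 2020, Section 4.6). Paying for a failed confidence bound through an expected positive part appears in Russo and Van Roy (2014). That paper and Osband and Van Roy (2014) also sum confidence widths by counting how often they exceed a threshold.

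For lower bounds, comparing a randomly planted optimum with pure noise is due to Auer et al. (2002). Making the comparison one block at a time follows Assouad (1983). Working directly with a likelihood ratio goes back to Lai and Robbins (1985); see also Degenne and Koolen (2019) and Ji et al. (2026). Those arguments truncate the log-likelihood ratio. We linearize the exponential instead, which is a classical way to bound total variation.

## 2 Problem Setup

Let $k\ge2$ and $T\ge2$, and let $\mathcal G$ be a graph on $[N]$ with degrees $d_i$ and maximum degree $\Delta$. Write $N(i)$ for the set consisting of $i$ and its neighbors.

In round $t$, a policy chooses $A_t\in[k]^N$ from the past observations, possibly at random, and observes rewards $Y_{t1},\dots,Y_{tN}$. Given the past and $A_t=A$, these rewards are independent. The law of $Y_{ti}$ depends only on $i$ and the restriction $A_{N(i)}$, and its mean is $\mu_i(A)\in[0,1]$. The noise $\xi=Y_{ti}-\mu_i(A)$ is $1$-sub-Gaussian, meaning that $\mathbb E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$. Independence across units is implicit in JSK, who use it in their footnote on the average reward and when applying Hoeffding's inequality to a class.

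**Definition 2.1 (Regret).** Let $f(A):=\sum_i\mu_i(A)$, and let $A^*$ maximize $f$. Then

$$
\mathrm{Reg}_T:=\frac1N\,\mathbb E\sum_{t\in[T]}\big(f(A^*)-f(A_t)\big).
$$

Each round contributes between $0$ and $1$ to the regret.

## 3 Upper Bound

We first recall PUCB-I. Let $P_1,\dots,P_M$ be the classes of the relation $N(i)=N(i')$, with sizes $m_j$ and degrees $D_j$. A *configuration* of $P_j$ is an assignment of arms to the common neighborhood of its units. There are $K_j:=k^{D_j+1}$ configurations, and every action plays exactly one of them.

**Initialization.** The first $T_0$ rounds play every configuration of every class at least once, so $T_0\ge k^{\Delta+1}$. JSK schedule these rounds by coloring $\mathcal G^2$, the graph that joins nodes at distance at most two. A color whose largest degree in $\mathcal G$ is $d$ receives $k^{d+1}$ rounds. Thus $T_0$ does not depend on $T$.

**UCB.** Consider the rounds before $t$ in which $P_j$ had the same configuration as it has under $A$. Let $n_{tj}(A)$ be their number, and let $\hat f_{tj}(A)$ be the average over them of the total reward of $P_j$. Put

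$$
w_{tj}(A):=\sqrt{\frac{m_j}{n_{tj}(A)}},\qquad
U_t(A):=\sum_{j\in[M]}\big(\hat f_{tj}(A)+\beta\,w_{tj}(A)\big),
$$

where $\beta:=\sqrt{2\log(2/\delta)}$ and $\delta:=(T^2N\sum_jK_j)^{-1}$.

**Treatment Assignment.** For $t>T_0$, the action $A_t$ is any maximizer of $U_t$.

**Theorem 3.1 (Upper Bound for PUCB-I).** *On every instance and for every $T>T_0$, the rounds after the initialization contribute at most*

$$
\frac{4\beta\Gamma\sqrt T+1}{N}\le 12\,\mathcal B_T
$$

*to the regret. Consequently, $\mathrm{Reg}_T\le T_0+12\mathcal B_T$ for all $T$, and $\mathrm{Reg}_T\le13\mathcal B_T$ once $T$ is large enough that $\mathcal B_T\ge T_0$.*

The idea is to add up the amounts by which all possible confidence intervals fail. The total does not depend on the algorithm and has expectation at most $1/(2T)$. Once the intervals are widened by this total, they hold on every sample path.

The left side of the display is exactly the explicit bound reached in the proof of JSK. That proof applies the maximization rule to all rounds, so $T_0$ does not appear in it. The omission is harmless as $T\to\infty$. The next example shows that it matters if one asks for a single constant valid for all graphs and horizons.

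**Remark 3.2 (The term $T_0$ cannot be dropped).** Take a star with $N\ge3$ nodes, $k=2$ and $\mu_i(A)=\mathbf 1\{A_i=1\}$. All classes and all colors are singletons, so

$$
T_0=2^N+4(N-1),\qquad \Gamma=2^{N/2}+2(N-1).
$$

To cover the configurations of the center, the initialization must play all $2^N$ actions, which costs regret $2^{N-1}$. At $T=2T_0$, however, $\mathcal B_T=\Theta(2^N/\sqrt N)$. Hence $\mathrm{Reg}_T/\mathcal B_T\to\infty$ as $N\to\infty$.

The uniform statement becomes true when the initialization is deleted.

**Corollary 3.3 (Uniform Bound).** *Run PUCB-I with $T_0=0$, using $\hat f_{tj}(A)=0$ and $w_{tj}(A)=\sqrt{m_j}$ whenever $n_{tj}(A)=0$. Then $\mathrm{Reg}_T\le17\mathcal B_T$ on every instance and for every $T\ge2$.*

## 4 Lower Bounds

In this section, a *Gaussian instance* has unit-variance Gaussian rewards with means in $[0,1]$.

**Theorem 4.1 (Lower Bound from the Partition).** *Let $T\ge k^{\Delta+1}/(16M)$. Every policy has a Gaussian instance on $\mathcal G$ with*

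$$
\mathrm{Reg}_T\ge\frac{\Gamma}{20N}\sqrt{\frac TM}.
$$

JSK assume that $T\ge4(k-1)^{\Delta+1}/M$, together with a condition on $k$ equivalent to $(k-1)^{\Delta+1}>k^{\Delta+1}/2$. These assumptions imply ours. Their condition on $k$ forces $k>\Delta+1$, whereas Theorem 4.1 also covers binary treatments.

Following JSK, call $S\subseteq[N]$ *doubly independent* if no two of its nodes are adjacent or have a common neighbor. Equivalently, the sets $N(i)$ for $i\in S$ are pairwise disjoint.

**Theorem 4.2 (Lower Bound from a Doubly-Independent Set).** *Let $T\ge k^{\Delta+1}/16$, and let $S$ be doubly independent. Every policy has a Gaussian instance on $\mathcal G$ with*

$$
\mathrm{Reg}_T\ge\frac{\sqrt T}{20N}\sum_{i\in S}\sqrt{k^{d_i+1}}.
$$

This includes the range $T\ge k^{\Delta+1}-1$ treated by JSK.

Both proofs hide a uniformly random action and give a unit a small reward when its neighborhood matches that action. Theorem 4.1 compares this instance with one in which all units return pure noise. Theorem 4.2 makes the same comparison for one unit at a time.

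### 4.1 Graphs with Tight Bounds

Each color class in a proper coloring of $\mathcal G^2$ is doubly independent, and $\sum_i\sqrt{k^{d_i+1}}\ge\Gamma$. In an optimal coloring, some class therefore carries at least $\Gamma/\chi(\mathcal G^2)$ of this sum. For $T\ge k^{\Delta+1}/16$, the minimax regret thus lies between

$$
\frac{\Gamma\sqrt T}{20N\min\{\sqrt M,\ \chi(\mathcal G^2)\}}
\qquad\text{and}\qquad
\frac{17\,\Gamma\sqrt{T\log(TN)}}{N}.
$$

This recovers the near-optimality found by JSK for graphs with bounded $M$ or bounded $\chi(\mathcal G^2)$, now for every $k\ge2$.

## 5 Conclusion

The upper bound of JSK can be proved without conditioning on a good event, and their two lower bounds are cases of one elementary change of measure. The shorter proofs also show that neither the initialization phase nor the assumption of many arms is needed. The gap of $\min\{\sqrt M,\chi(\mathcal G^2)\}$ on general graphs is unchanged.

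## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Theorem 3.1.** For each class $j$ and configuration $a$, draw in advance the rewards for $T$ plays of $a$, and deliver them in order. After $n$ plays, the error in the estimate of the mean total reward of the class is $\sqrt{m_j/n}\,Z_{jan}$. Here $Z_{jan}$ is a sum of $m_jn$ independent noises divided by $\sqrt{m_jn}$, so it is $1$-sub-Gaussian. With $y_+:=\max\{y,0\}$, define

$$
W:=\sum_{j,a}\ \sum_{n\in[T]}\sqrt{m_j/n}\,\big(|Z_{jan}|-\beta\big)_+.
$$

Since $\beta\ge1$, we have $y_+\le e^{\beta y}/2$ for all real $y$. Therefore

$$
\mathbb E\big(|Z_{jan}|-\beta\big)_+\le e^{-\beta^2}\,\mathbb E\cosh(\beta Z_{jan})\le e^{-\beta^2/2}=\delta/2 .
$$

The sum $W$ has $T\sum_jK_j$ terms, each with weight at most $N$, so $\mathbb EW\le1/(2T)$.

By the definition of $W$, every $t>T_0$ and every $A$ satisfy $|\sum_j\hat f_{tj}(A)-f(A)|\le\beta\sum_jw_{tj}(A)+W$. Hence, on every sample path,

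$$
f(A^*)-W\le U_t(A^*)\le U_t(A_t)\le f(A_t)+2\beta\sum_jw_{tj}(A_t)+W. \tag{1}
$$

The inequality $w_{tj}(A_t)>x$ means that the configuration played has a count below $m_j/x^2$. Counts are positive and increase with each play, so this happens at most $m_j/x^2$ times per configuration. Thus

$$
\sum_{t>T_0}w_{tj}(A_t)=\int_0^\infty\#\{t>T_0:w_{tj}(A_t)>x\}\,dx
\le\int_0^\infty\min\Big\{T,\frac{m_jK_j}{x^2}\Big\}\,dx=2\sqrt{Tm_jK_j}. \tag{2}
$$

Summing (1) over $t>T_0$ and taking expectations gives

$$
\mathbb E\sum_{t>T_0}\big(f(A^*)-f(A_t)\big)\le4\beta\Gamma\sqrt T+2T\,\mathbb EW\le4\beta\Gamma\sqrt T+1.
$$

Finally, $k^{\Delta+1}\le T_0\le TN^2$ gives $2/\delta\le2T^3N^4\le(TN)^4$, so $\beta^2\le8\log(TN)$. Since $N\mathcal B_T\ge2\sqrt{\log2}$, the last display is at most $12N\mathcal B_T$. ∎

**Proof of Corollary 3.3.** A class lies inside its own neighborhood, so $m_j\le D_j+1\le2\log K_j\le\beta^2$. An unplayed configuration therefore has error at most $m_j\le\beta\sqrt{m_j}$, and (1) holds for all $t$.

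The first play of a configuration has the same width as the second. The bound $m_jK_j/x^2$ in (2) therefore at most doubles, which gives

$$
N\,\mathrm{Reg}_T\le4\sqrt2\,\beta\Gamma\sqrt T+1.
$$

If $k^{\Delta+1}\le TN^2$, then $\beta^2\le8\log(TN)$ as above, and the right side is at most $17N\mathcal B_T$. Otherwise $\Gamma>N\sqrt T$, and $\mathrm{Reg}_T\le T\le2\mathcal B_T$. ∎

### A.2 Proofs of Section 4

Fix a policy and numbers $\varepsilon_1,\dots,\varepsilon_N\in[0,1]$. For $\theta\in[k]^N$, consider the Gaussian instance with means

$$
\mu_i(A)=\varepsilon_i\mathbf 1\{A_{N(i)}=\theta_{N(i)}\}.
$$

Let $\mathbb P$ be the joint law of a uniformly random $\theta$ and the resulting history. Let $I_{ti}$ be the indicator that $A_t$ agrees with $\theta$ on $N(i)$. The action $\theta$ is optimal in its instance, so by averaging, some $\theta$ satisfies

$$
N\,\mathrm{Reg}_T\ge\mathbb E_{\mathbb P}\sum_{t\in[T]}\sum_{i\in[N]}\varepsilon_i(1-I_{ti}). \tag{3}
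$$

**Lemma A.1.** *Let $C$ be a nonempty set of units with $\varepsilon_i>0$ on $C$. Suppose that $N(C):=\bigcup_{i\in C}N(i)$ is disjoint from $N(l)$ for every $l\notin C$ with $\varepsilon_l>0$, and that*

$$
v:=T\sum_{i\in C}\frac{\varepsilon_i^2}{k^{d_i+1}}\le\frac1{16}.
$$

*Then*

$$
\mathbb E_{\mathbb P}\sum_{t\in[T]}\sum_{i\in C}\varepsilon_i(1-I_{ti})\ge\frac T5\sum_{i\in C}\varepsilon_i .
$$

**Proof.** All sums below run over $t\in[T]$ and $i\in C$. Put

$$
R:=\frac{\sum\varepsilon_i(1-I_{ti})}{\sum\varepsilon_i}\in[0,1],\qquad
X:=\sum\varepsilon_iI_{ti}Y_{ti},\qquad
V:=\sum\varepsilon_i^2I_{ti}.
$$

We must show that $\mathbb E_{\mathbb P}R\ge1/5$.

Define $\mathbb Q$ in the same way as $\mathbb P$, except that the units of $C$ return independent standard Gaussian rewards. Only their densities change, so $d\mathbb P/d\mathbb Q=e^{X-V/2}$.

Under $\mathbb Q$, no reward involves $\theta_{N(C)}$, so the history is independent of these coordinates. Hence $\mathbb E_{\mathbb Q}I_{ti}=k^{-(d_i+1)}\le1/2$ for $i\in C$. This gives $\mathbb E_{\mathbb Q}R\ge1/2$ and $\mathbb E_{\mathbb Q}V=v$. Ordered by time, the terms of $X$ are martingale differences under $\mathbb Q$, so $\mathbb E_{\mathbb Q}X^2=\mathbb E_{\mathbb Q}V=v$.

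Now $e^x\ge1+x$ and $0\le R\le1$ yield

$$
\mathbb E_{\mathbb P}R=\mathbb E_{\mathbb Q}\big[Re^{X-V/2}\big]
\ge\mathbb E_{\mathbb Q}\big[R-|X|-V/2\big]
\ge\frac12-\sqrt v-\frac v2\ge\frac7{32}>\frac15. \qquad ∎
$$

**Proof of Theorem 4.1.** For $i\in P_j$, set $\varepsilon_i=\frac14\sqrt{K_j/(TMm_j)}$, which is at most $1$ by the hypothesis on $T$. Lemma A.1 applies to $C=[N]$ with $v=1/16$. The right side of (3) is therefore at least $\frac T5\sum_i\varepsilon_i=\frac{\Gamma}{20}\sqrt{T/M}$. ∎

**Proof of Theorem 4.2.** Set $\varepsilon_i=\frac14\sqrt{k^{d_i+1}/T}\le1$ for $i\in S$, and $\varepsilon_i=0$ otherwise. For each $i\in S$, Lemma A.1 applies to $C=\{i\}$ with $v=1/16$. Adding these inequalities shows that the right side of (3) is at least $\frac{\sqrt T}{20}\sum_{i\in S}\sqrt{k^{d_i+1}}$. ∎
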